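# On Non-Stationary Performative Prediction: Separating Drift from Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner deploys $T$ models in sequence, and each deployment returns one sample from a distribution that depends on the model. The distribution map is unknown and changes over time, and the loss need not be convex. We determine the minimax regret against the sequence of performative optima. Suppose that the maps are $\lambda$-sensitive on $[0,1]^d$, that the optimum is constant on each of $S$ intervals, and that the population's response to the model is constant on each of $L$ intervals. For fixed $d$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{ST}+\lambda^{\frac d{d+2}}(S\wedge L)^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\Big).$$
Drift that leaves the response intact therefore costs only what it costs in supervised learning. A bandit method pays the nonparametric term for all $S$ intervals. We also determine the rate under variation budgets, and one algorithm attains both rates without knowing any measure of non-stationarity. It estimates the response along short paths in a graph of randomized comparisons, explores through a cascade of full-information learners, and restarts on the evidence of multiscale audits.

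*Keywords*: performative prediction, dynamic regret, minimax optimality, distribution shift, graph spanners, online learning

## 1 Introduction

Deployed predictions often change the data they are meant to predict. Applicants adjust their reports to a credit rule, and drivers reroute in response to a traffic forecast. Performative prediction (Perdomo et al., 2020) describes this by a map from models to data distributions. The goal is a *performative optimum*: a model with the least risk on the distribution that it induces. Since the map is revealed only through deployments, the learner must weigh exploration against current performance.

For a fixed map, this trade-off is well understood. If the map is $\lambda$-sensitive in a $d$-dimensional model, Jagadeesan et al. (2022) obtain a worst-case regret of order $\sqrt T+\lambda^{d/(d+2)}T^{(d+1)/(d+2)}$ without convexity. The first term is the cost of supervised learning. The second is the cost of finding out how the population responds.

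In practice the map moves, for two different reasons. A recession changes the pool of applicants whichever rule is in use. A new advice website changes how applicants react to the rule. Either event can move the optimum, but only the second invalidates what has been learned about the response.

We ask whether a learner can avoid paying for exploration again after events of the first kind, when it does not know which events occur or how often. The difficulty is that samples taken at different times confound drift with response. Two models can be compared fairly only at the same time, and cheaply only while both are nearly optimal. We show that the two costs can nevertheless be separated.

### 1.1 List of Contributions

- We determine the minimax dynamic regret for sensitive distribution maps with nonconvex losses, under switching and variation budgets simultaneously (Theorem 2.1 and Corollary 3.1). The bounds differ by a factor $O(\sqrt d\log^4T)$. To our knowledge, this is the first such characterization. If $\lambda=1$ and the response is stable, the optimum can move $T^{d/(d+2)}$ times with no loss in the stationary rate. For $d=2$ and $S=\sqrt T$, the regret is $\widetilde O(T^{3/4})$, whereas the bandit rate is $T^{7/8}$.

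- We give an algorithm whose guarantee holds for an arbitrary sensitivity metric and requires no knowledge of the changes (Theorem 3.1). The data distribution may change in every round. The bound counts only the moves needed to stay near the optimum and the changes of the response.

- For responses that are linear in $q$ known features, we obtain regret $\widetilde O(\sqrt{(S+qL)T})$ over a finite model class (Theorem 3.2). This extends the square-root rate known for stationary location families to drifting base distributions and changing responses.

Section 2 states the problem and the lower bound. Section 3 presents the algorithm, its guarantees and a sketch of the proof. Section 4 concludes. Complete proofs are in the supplement.

### 1.2 Related Literature

**Performative prediction.** Perdomo et al. (2020) distinguish optimal models from stable ones, which are fixed points of retraining. Miller et al. (2021) give conditions under which the performative risk is convex. Jagadeesan et al. (2022) observe that a deployment reveals data on which every model can be evaluated. They use this to prove the stationary bound above, a refinement by the zooming dimension, and a $\sqrt T$ bound for linear location families.

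For time-varying maps, Wood et al. (2022) and Cutler et al. (2023) track stable points under strong convexity. The closest formulation is that of Lee and Zrnic (2026), who study dynamic regret against both stable and optimal models, partly through zeroth-order optimization. We take the optimal models as the benchmark and find the minimax rate without convexity.

**Non-stationary bandits.** Besbes et al. (2014) study known variation budgets. Auer et al. (2019), Chen et al. (2019) and Wei and Luo (2021) remove prior knowledge through random exploration at many scales. Suk and Kpotufe (2022) and Abbasi-Yadkori et al. (2023) count only changes that affect the best arm, and Nguyen et al. (2025) extend this to Lipschitz bandits. These guarantees charge a fresh exploration cost for every change counted. Remark 2.1 shows that this cannot be avoided with bandit feedback.

Our audit schedule comes from this line of work. We choose its probabilities so that the ratio of missed regret to detection probability is the same at every scale, as in Chen et al. (2019) and, for pricing, Jiang and Zhao (2026).

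**Other tools.** Randomizing the action to cancel a drifting baseline is the idea behind semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018). Splitting data into levels to preserve independence goes back to Auer (2002). We use greedy spanners (Althöfer et al., 1993), stacked in edge-disjoint layers as in Koutis (2014).

### 1.3 Notation

Write $[T]=\{1,\dots,T\}$, $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. Unmarked norms are supremum norms. For a function $g$ and a distribution $p$, let $g(p)=\mathbb E_{\theta\sim p}\,g(\theta)$, with independent draws if there are several arguments. A sequence has $n$ *pieces* if its index set splits into $n$ intervals on which it is constant. The letter $C$ denotes absolute constants. The notation $\widetilde O$ hides logarithms, including that of the number of models.

## 2 Problem Formulation and Lower Bound

### 2.1 Model Setup

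Let $\Theta$ be a set of models and $\ell:\mathcal Z\times\Theta\to[0,1]$ a known loss. We take $\Theta$ finite, except when treating the cube, which we discretize. Unknown maps $D_1,\dots,D_T$, with $T\ge2$, are fixed in advance. In round $t$ the learner deploys $\theta_t$ and observes a fresh sample $z_t\sim D_t(\theta_t)$. The performative risk and the gap of a model are
$$\mathrm{PR}_t(\theta)=\mathbb E_{z\sim D_t(\theta)}\ell(z,\theta),\qquad g_t(\theta)=\mathrm{PR}_t(\theta)-\min_{\theta'}\mathrm{PR}_t(\theta').$$
For a known statistic $\phi:\mathcal Z\to[0,1]^k$, we define the *response* as the effect of deploying $a$ instead of $b$:
$$\Delta_t(a,b)=\mathbb E_{D_t(a)}\phi-\mathbb E_{D_t(b)}\phi .$$

**Assumption 2.1.** There is a known $\Psi:\mathcal Z\times[-1,1]^k\times\Theta\to[-1,2]$, 1-Lipschitz in its second argument, such that $\Psi(z,0,\theta)=\ell(z,\theta)$ and
$$\mathbb E_{z\sim D_t(a)}\Psi\big(z,\Delta_t(\theta,a),\theta\big)=\mathrm{PR}_t(\theta)\qquad\text{for all }t,a,\theta .$$

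**Assumption 2.2.** There is a known pseudometric $\omega$ with $\|\Delta_t(a,b)\|\le\omega(a,b)$ for all $t,a,b$. We let $K(\epsilon)$ be the least number of cells of $\omega$-diameter at most $\epsilon$ that partition $\Theta$.

Assumption 2.1 does not restrict the maps, because the first choice below is always available.

- *Canonical statistic.* Take $\phi(z)=(\ell(z,\theta))_{\theta\in\Theta}$ and $\Psi(z,v,\theta)=\ell(z,\theta)+v_\theta$. For a mixture $D_t(\theta)=(1-\alpha)D(\theta)+\alpha P_t$, the response is then constant in time, however $P_t$ varies.
- *Location families.* Let $z=\zeta+\mu_t(\theta)\in[0,1]^k$ with $\zeta\sim P_t$, and let $\ell$ be 1-Lipschitz in $z$. Take $\phi(z)=z$ and $\Psi(z,v,\theta)=\ell(\operatorname{clip}_{[0,1]^k}(z+v),\theta)$. The response $\mu_t(a)-\mu_t(b)$ again does not involve $P_t$.

Assumption 2.2 always holds for the discrete metric, with $K\le|\Theta|$. For the canonical statistic, the usual Wasserstein sensitivity condition and a loss that is Lipschitz in $z$ give $\omega(a,b)=\lambda\|a-b\|$.

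### 2.2 Measures of Non-stationarity

**Definition 2.1 (Switches and variation).** Let $S_T$ be the least number of pieces of a sequence of performative optima, and let $L_T$ be the least number of pieces of $(\Delta_t)$. Put $\operatorname{dist}(s,t)=\sup_{a,b}\|\Delta_s(a,b)-\Delta_t(a,b)\|$ and
$$V_T=\sum_{t<T}\|\mathrm{PR}_{t+1}-\mathrm{PR}_t\|,\qquad W_T=\sum_{t<T}\operatorname{dist}(t,t+1).$$

**Definition 2.2 (Changes at accuracy $\epsilon$).** Let $N(\epsilon)$ be the least number of pieces of a sequence $(u_t)$ with $\sum_tg_t(u_t)\le T\epsilon$. Let $M(\epsilon)$ be the least number of intervals partitioning $[T]$ such that $\operatorname{dist}(s,t)\le\epsilon$ within each interval.

Definition 2.2 covers both abrupt and gradual change:
$$N(\epsilon)\le S_T\wedge(1+2V_T/\epsilon),\qquad M(\epsilon)\le L_T\wedge(1+W_T/\epsilon).\tag{1}$$
For the bound involving $V_T$, cut greedily into intervals of variation at most $\epsilon/2$, and on each use the optimum of its first round. The bound involving $W_T$ follows by the same greedy cutting.

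### 2.3 Deployment Policies and Performance Metric

A policy chooses $\theta_t$ from past observations and private randomness. It knows $T$, the loss and the objects in Assumptions 2.1–2.2. It knows none of the quantities in Section 2.2. Its regret is
$$R_T=\sum_{t=1}^Tg_t(\theta_t).$$

### 2.4 Minimax Lower Bound

Fix $d\ge1$, $\lambda\in[0,1]$, $S,L\in[T]$ and $V,W\ge0$. Let $\mathcal M$ consist of the instances on $\Theta=[0,1]^d$ with a loss that is 1-Lipschitz in $\theta$ and, for the canonical statistic,
$$\|\Delta_t(a,b)\|\le\lambda\|a-b\|,\qquad S_T\le S,\quad L_T\le L,\quad V_T\le V,\quad W_T\le W.$$
With the convention $\lambda^0=1$, define
$$r_j(s,v)=\Big(\frac{\lambda^js}T\Big)^{\frac1{j+2}}\wedge\Big\{\Big(\frac{\lambda^j}T\Big)^{\frac1{j+2}}+\Big(\frac{\lambda^jv}T\Big)^{\frac1{j+3}}\Big\},\qquad r^*=r_0(S,V)+r_d(S\wedge L,V\wedge W).$$

**Theorem 2.1 (Minimax lower bound).** Every policy, even one that knows $S,L,V,W$, satisfies $\sup_{\mathcal M}\mathbb ER_T\ge Tr^*/192$.

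The term $Tr_0(S,V)=\sqrt{ST}\wedge(\sqrt T+V^{1/3}T^{2/3})$ is present without any performativity. The term $Tr_d$ is a Lipschitz-bandit rate, and its budgets are capped by those of the response. The proof uses classical constructions (Kleinberg, 2004; Besbes et al., 2014). Our main task is to show that the sum of these two terms is attainable.

**Remark 2.1 (Bandit feedback is insufficient).** Take the instance in Step 2 of Section S.1 with $\lambda=1$, $L=S$ and $V=W=T$. Restrict $\Theta$ to the bump centers, and let $z$ list a Bernoulli loss for every model. The data no longer depend on the deployed model, so Theorem 3.1 gives regret $\widetilde O(\sqrt{ST})$. A policy that uses only $\ell(z_t,\theta_t)$ still faces the problem of Step 2, and has regret $\Omega(S^{1/(d+2)}T^{(d+1)/(d+2)})$.

## 3 A Multiscale Audit Based Algorithm

We assume that $T$ is a power of two. Otherwise we extend the horizon by repeating $D_T$, which changes only constants. Set
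$$h=1+\log_2T,\qquad \iota=30\log(2k|\Theta|T).$$
For each length $m$, define
$$\epsilon_m=\min\{\epsilon>0:\iota K(\epsilon)\le m\epsilon^2\},\qquad \kappa_m=m\epsilon_m^2/\iota,\qquad \rho(m)=C_0h^{3/2}m\epsilon_m,\tag{2}$$
where $C_0\ge16$ is a sufficiently large absolute constant. The minimum exists because $K$ is nonincreasing and right-continuous. The quantity $\rho(m)$ is our regret allowance for a stationary problem of length $m$. We abbreviate $\rho_J=\rho(|J|)$.

### 3.1 Algorithm Overview

A *dyadic interval* has the form $\{(l-1)2^i+1,\dots,l2^i\}$. The algorithm has three components.

**(I) Local learners.** Each dyadic $J\subseteq[T]$ has a learner $\mathcal L_J$, described in Section 3.2. In every round we draw a *slot* $s_t$ uniformly from $\{0,\dots,h-1\}$. While it is in use, $\mathcal L_J$ receives the rounds with $2^{s_t}=|J|$ and sees no other data. Let $p^J_t$ be the law of the model that it would deploy in round $t$. For an interval $I\subseteq J$, its regret and its estimated loss are
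$$G^J(I)=\sum_{t\in I}g_t(p^J_t),\qquad \widehat R^J(I)=h\sum_{t\in I}\mathbb I\{2^{s_t}=|J|\}\,\ell(z_t,\theta_t).$$

**(II) Multiscale audits.** At any time, one dyadic interval $B$ is the current *block*. Learners on randomly selected subintervals of $B$ run alongside $\mathcal L_B$ as auditors.

**(III) Tests and restarts.** Each auditor is compared with $\mathcal L_B$ over the same period, so the moving optimal risk cancels. An auditor that falls behind is abandoned. One that finishes clearly ahead records a *strike*, and enough strikes end the block.

**Algorithm 1 (Audited learning).** Repeat the following until round $T$ has been played.

1. Let $B$ be the longest dyadic interval in $[T]$ that starts at the current round.
2. Select each proper dyadic subinterval $J$ of $B$ for audit, independently with probability $\rho_J/\rho_B$.
3. For each round $t\in B$:
   - (a) Let $J\ni t$ be the dyadic interval of length $2^{s_t}$. If $J=B$, or if $J$ is selected and not abandoned, give the round to $\mathcal L_J$. Otherwise deploy a draw from $p^B_t$ and discard the sample.
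   - (b) For each selected, non-abandoned $J\ni t$, compute $Z_J=\widehat R^B(I)-\widehat R^J(I)$ with $I=[\min J,t]$. Abandon $J$ if $Z_J<-2\rho_J$. Record a strike if $t=\max J$ and $Z_J>2\rho_J$.
   - (c) If the block has at least $6h$ strikes, end it and all its audits.

### 3.2 The Local Learning Subroutine

A local learner is required to succeed only on the following intervals.

**Definition 3.1.** An interval $J$ of length $m$ is *quiet* if at least one of these conditions holds.

- **(A)** We have $\operatorname{dist}(s,t)\le\epsilon_m$ for all $s,t\in J$, and some sequence with at most $2\kappa_m$ pieces has $\sum_{t\in J}g_t(u_t)\le m\epsilon_m$.
- **(B)** Some single model $u$ has $\sum_{t\in J}g_t(u)\le m\epsilon_m$.

**Proposition 3.1.** If $J$ is quiet, then $\mathcal L_J$, run to the end of $J$, satisfies $G^J(J)\le\rho_J$ with probability at least $1-(2T)^{-4}$.

Since $\kappa_m\ge K(\epsilon_m)$, case (A) lets the optimum move as many times as there are cells, at no cost beyond the stationary allowance.

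Fix $J$, and write $\epsilon=\epsilon_m$, $\kappa=\kappa_m$, $K=K(\epsilon)$ and $f=1/(2h)$. Partition $\Theta$ into $K$ cells of diameter at most $\epsilon$, and let $c(\theta)$ be the cell of $\theta$. If $\epsilon^2>f$, the learner plays a fixed model. Otherwise it splits its rounds by a fair coin between a *cascade*, for case (A), and a *cell bandit*, for case (B). Each component thus receives a round with probability $f$.

#### 3.2.1 Estimating the response along short paths

A *comparison* of $(a_t,b_t)$ draws a fair sign $\sigma_t$, deploys $a_t$ if $\sigma_t=1$ and $b_t$ otherwise, and records $Y_t=2\sigma_t\phi(z_t)$. The mean of $Y_t$ is $\Delta_t(a_t,b_t)$, whatever the drift.

Comparisons can be chained, but a long chain accumulates bias. We therefore store them in graphs on the set of cells, called layers $1,2,\dots$. If $c(a_t)\ne c(b_t)$, the comparison becomes an edge of the first layer in which these two cells are at graph distance greater than $2h$.

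For models $a,b$ in different cells, let $\nu$ be the number of layers in which $c(a)$ and $c(b)$ are within distance $2h$ before round $t$. In each such layer, choose a shortest path from $c(a)$ to $c(b)$ by a rule that ignores the observations. Along the path, add $Y_s$ when its edge is traversed from $c(a_s)$ to $c(b_s)$, and add $-Y_s$ otherwise. Let $\widehat\Delta_t(a,b)$ be the average of these $\nu$ sums, clipped to $[-1,1]^k$, and define the width
$$w_t(a,b)=1\wedge2\sqrt{h\iota/\nu}.$$
If $\nu=0$, set $\widehat\Delta_t=0$ and $w_t=1$. For models in the same cell, set both to zero.

**Lemma 3.1.**

(i) For any sequence of $n$ comparisons, $\sum_tw_t(a_t,b_t)\le8\sqrt{h\iota Kn}$.

(ii) Suppose that $\operatorname{dist}\le\epsilon$ on $J$, and that the times and pairs of the comparisons are fixed in advance. With probability at least $1-2k|\Theta|^2Te^{-\iota}$,
$$\|\widehat\Delta_t(a,b)-\Delta_t(a,b)\|\le2w_t(a,b)+5h\epsilon\qquad\text{for all }t\in J,\ a,b\in\Theta.\tag{3}$$

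#### 3.2.2 The cascade

Lemma 3.1(ii) requires pairs that do not depend on their own outcomes. We arrange this by using several levels, each of which chooses its pairs from the outcomes of the level below.

The levels $j=0,\dots,j^*$ have probabilities $\pi_j=3\cdot4^j/(4^{j^*+1}-1)$, where $j^*$ is the largest integer with $f\pi_0\ge\epsilon^2$. Put $f_j=f\pi_j$ and $n_j=mf_j$. Level $j$ keeps its own layers, estimates $\widehat\Delta^j_t$, widths $w^j_t$ and distribution $p^j_t$. Level 0 uses the uniform distribution.

Level $j+1$ obtains its distribution from Fixed Share (Herbster and Warmuth, 1998). We use its deterministic guarantee (Cesa-Bianchi and Lugosi, 2006, Section 5.2): when tuned for $n$ rounds and $s$ pieces, with losses in $[0,1]$, it has regret at most $C\sqrt{ns\log(2|\Theta|n)}$ against every sequence with at most $s$ pieces. We tune it for $\lceil2n_j\rceil$ rounds and $\lfloor2\kappa\rfloor$ pieces, and rescale the losses below from $[-17,4]$.

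**Algorithm 2 (One round of the cascade).**

1. Draw a level $j\sim\pi$ and independent models $a_t,b_t\sim p^j_t$. Run their comparison, deploying $\theta_t$ and observing $z_t$.
2. If $j<j^*$, give level $j+1$ the loss vector
$$\widehat\ell_t(\theta)=\Psi\big(z_t,\widehat\Delta^j_t(\theta,\theta_t),\theta\big)+2w^j_t(\theta,\theta_t)-16\,w^{j+1}_t(\theta,p^{j+1}_t).\tag{4}$$
3. Store the comparison in the layers of level $j$.

The first term of (4) estimates the loss that $\theta$ would have incurred if deployed. The second penalizes models that level $j$ cannot evaluate accurately. The third rewards models that level $j+1$ has not yet connected to those it plays. The reward is weighted more heavily than the penalty, which makes the uncertainty about near-optimal models contract from one level to the next.

#### 3.2.3 The cell bandit and the race

The cell bandit runs exponential weights $p_t$ from the uniform distribution, with rate $\eta=\sqrt{f\iota/(mK)}$. It uses the implicit-exploration estimates of Neu (2015),
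$$\widetilde\ell_t(\theta)=\frac{I_t(\theta)\,\ell(z_t,\theta)}{f\,p_t(c(\theta))+\eta}.$$
Here $p_t(c)$ is the mass of cell $c$, and $I_t(\theta)$ indicates that the round belongs to the cell bandit and $\theta_t\in c(\theta)$.

The two components race. The cumulative loss of each is estimated by $1/f$ times the sum of the losses in its rounds. When one estimate first exceeds the other by more than $\rho_J/2$, that component is dropped and the race ends. Its later rounds are filled with draws from the survivor's distribution, and their samples are discarded.

### 3.3 Upper Bound Results

**Theorem 3.1.** Under Assumptions 2.1–2.2, with probability at least $1-1/T$, Algorithm 1 satisfies
$$R_T\le Ch^{7/2}\inf_{\epsilon>0}\Big\{T\epsilon+\frac{\iota}{\epsilon}\Big[N(\epsilon)+K(\epsilon)\big(N(\epsilon)\wedge M(\epsilon)\big)\Big]\Big\}.$$

For $K$ models with no smoothness, this gives $\widetilde O(\sqrt{S_TT}+\sqrt{K(S_T\wedge L_T)T})$, compared with the bandit rate $\sqrt{KS_TT}$. On the cube it matches Theorem 2.1.

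**Corollary 3.1.** Run Algorithm 1 on the grid of spacing $1/T$ in $[0,1]^d$. Simultaneously for all $S,L,V,W$,
$$\sup_{\mathcal M}\mathbb ER_T\le C\sqrt d\,h^4\,Tr^*.$$

When the response is linear, the dimension leaves the exponent.

**Theorem 3.2.** Let Assumption 2.1 hold, and suppose that $\Delta_t(a,b)=H_t(\psi(a)-\psi(b))$. Here $\psi:\Theta\to\mathbb R^q$ is known and its range has Euclidean diameter at most 1. The unknown matrices $H_t$ have rows of Euclidean norm at most 1. With the estimator of Section S.4, with probability at least $1-1/T$,
$$R_T\le Ch^{7/2}\inf_{\epsilon>0}\Big\{T\epsilon+\frac\iota\epsilon\big[N(\epsilon)+qM(\epsilon/\sqrt q)\big]\Big\}.$$
In particular, $R_T\le Ch^{7/2}\sqrt{\iota(S_T+qL_T)T}$.

**A Sketch of Proof.** Let $\mathcal Q$ be the sum of $\rho_J$ over all dyadic intervals that are not quiet.

*Step 1: bound the restarts.* A strike on $J$ requires $\mathcal L_B$ to have regret above $\rho_J$ there, and $J$ is selected with probability $\rho_J/\rho_B$. A quiet block therefore receives at most one strike per scale in expectation. With high probability, only non-quiet blocks end early, and all blocks together have allowance $O(\rho(T)+\mathcal Q)$.

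*Step 2: bound the regret before a restart.* Split the elapsed part of a block until the regret on each part is within a constant factor of its allowance. Every quiet interval that had to be split would have produced a strike if selected. These intervals thus have total allowance $O(h\rho_B)$. The others are charged to $\mathcal Q$.

*Step 3: count the non-quiet intervals.* At length $m$, an interval on which a comparator is nearly optimal is spoiled only by a change of both the response and the comparator, or by $\kappa_m$ changes of the comparator. Its allowance is proportional to $\kappa_m/\epsilon_m$. In the second case $\kappa_m$ cancels, which is why $N(\epsilon)$ appears without a covering number.

## 4 Conclusion

Up to logarithmic factors, the minimax dynamic regret of performative prediction in fixed dimension is the sum of a supervised tracking cost and the cost of learning a changing response. The sum is attainable without knowing how much of either kind of change is present.

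The guarantees are statistical. Given the cell partitions, the running time is polynomial in $T$, $k$ and $|\Theta|$, and hence exponential in $d$ on the cube. We assume a known sensitivity bound and maps that are fixed in advance, and we have not optimized the logarithmic factors. Populations that remember earlier deployments are outside our model.

# Supplementary Material

## S.1 Proof of Theorem 2.1

**Step 0: Calibration.** Let $(j,s,v)$ be either $(0,S,V)$ or $(d,S\wedge L,V\wedge W)$. The second case is needed only if $\lambda>0$. Put $x=r_j(s,v)/2$ and $\epsilon=x/16\le1/32$. The definition of $r_j$ gives
$$Tx^2\le(\lambda/x)^j\{s\wedge(1\vee v/x)\}.\tag{S.1}$$
Split $[T]$ into $Q=s\wedge(1+\lfloor v/(2\epsilon)\rfloor)$ segments of length at most $2T/Q$. Since $Q\ge s\wedge(1\vee v/x)$, each segment length $n$ satisfies
$$n\epsilon^2\le(\lambda/x)^j/128 .\tag{S.2}$$

Each segment below has an independent uniformly random parameter. At a boundary, the risk and the response change by at most $2\epsilon$. Since $Q\le s$ and $2\epsilon(Q-1)\le v$, the budgets are respected. We bound the regret of a segment conditionally on the preceding history, using
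$$\mathrm{KL}(\mathrm{Ber}(y),\mathrm{Ber}(y'))\le\frac{(y-y')^2}{y'(1-y')}.$$

**Step 1: Drift without response ($j=0$).** Let $z\sim\mathrm{Ber}(1/2\pm\epsilon)$ whichever model is deployed, so that $\Delta_t\equiv0$. Let $\ell(z,\theta)=|z-\theta^{(1)}|$, where $\theta^{(1)}$ is the first coordinate.

The gaps under the two signs are $2\epsilon(1-\theta^{(1)})$ and $2\epsilon\theta^{(1)}$, which sum to $2\epsilon$. The two laws of the segment have divergence at most $17n\epsilon^2$. By (S.2) and Pinsker's inequality, their total variation distance is below $1/2$. The average regret is therefore at least $\epsilon/2$ per round, and at least $Tr_0(S,V)/64$ in total.

**Step 2: A changing response ($j=d$).** Suppose that $\lambda\ge x$. Divide the cube into $K=\lfloor\lambda/(2\epsilon)\rfloor^d$ equal subcubes with centers $c_i$. Then $K\ge8$ and $K\ge4(\lambda/x)^d$, so $n\epsilon^2\le K/512$. For parameter $i$, let
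$$\ell(z,\theta)=z,\qquad z\sim\mathrm{Ber}\big(1/2-(\epsilon-\lambda\|\theta-c_i\|)_+\big).$$
This map is $\lambda$-sensitive, and every model outside subcube $i$ has gap $\epsilon$.

Let $n_i$ count the deployments in subcube $i$, and let $\mathbb E_0$ refer to $z\sim\mathrm{Ber}(1/2)$. The divergence from this null law to law $i$ is at most $5\epsilon^2\mathbb E_0n_i$. Pinsker's and Jensen's inequalities give
$$\frac1K\sum_i\mathbb E_in_i\le\frac nK+n\sqrt{\frac{5n\epsilon^2}{2K}}\le\frac n2 .$$
The total regret is thus at least $T\epsilon/2=Tr_d(s,v)/64$.

**Step 3: Combining the cases.** If $\lambda\ge x$ in Step 2, the larger of the two bounds is at least $Tr^*/128$. If $\lambda<x$, then (S.1) gives $Tx^2\le s\wedge(1\vee v/x)$, so $x\le r_0(s,v)\le r_0(S,V)$. In that case, and also when $\lambda=0$, we have $r^*\le3r_0(S,V)$, and Step 1 suffices. ∎

## S.2 Technical Details in Section 3.2

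By (2), $K\le\kappa$ and $\rho(m)\ge16h\sqrt{m\iota}$. If $\epsilon^2>f$, then $G^J(J)\le m\le\sqrt{2h}\,m\epsilon\le\rho_J$, and Proposition 3.1 holds. We therefore assume $\epsilon^2\le f$, which implies $K\le m<2^h$.

For the analysis, both components are run to the end of $J$, on fictitious samples if they have been dropped. We write $\mathbb E_{t-1}$ for expectation given everything drawn before round $t$.

### S.2.1 Proof of Lemma 3.1

(i) The last edge inserted into any cycle shows that a layer has no cycle of length at most $2h+1$. If a layer had a subgraph of minimum degree at least 3, breadth-first search to depth $h$ would find more than $2^h>K$ distinct vertices. So the layer can be emptied by repeatedly deleting a vertex of degree at most 2, and it has at most $2K$ edges.

A comparison stored in layer $i$ had $\nu\ge i-1$, so its width was at most $2\sqrt{2h\iota/i}$. Comparisons that are not stored have width zero. Among the stored comparisons, the $l$th smallest layer index is at least $l/(2K)$. The widths therefore sum to at most
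$$\sum_{l\le n}4\sqrt{h\iota K/l}\le8\sqrt{h\iota Kn}.$$

(ii) If $a$ and $b$ share a cell, the error is at most $\epsilon$. If $w_t(a,b)=1$, it is at most 2.

Otherwise, the $\nu$ paths use at most $2h\nu$ distinct comparisons, whose outcomes are independent and lie in $[-2,2]^k$. By Hoeffding's inequality, each coordinate of the unclipped average is within $4\sqrt{h\iota/\nu}=2w_t(a,b)$ of its mean, except with probability $2e^{-\iota}$.

Now consider the mean of one path with $l\le2h$ edges. Replacing each $\Delta_s$ by $\Delta_t$ changes it by at most $l\epsilon$. The resulting sum telescopes to $\Delta_t(a,b)$, apart from $l+1$ differences between models in a common cell. Each of these has norm at most $\epsilon$. The bias is thus at most $(4h+1)\epsilon\le5h\epsilon$. Clipping cannot increase the error, and a union bound completes the proof. ∎

### S.2.2 The cascade under condition (A)

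**Lemma S.1.** Under (A), with probability at least $1-(2T)^{-6}$,
$$\sum_{t\in J}\sum_j\pi_jg_t(p^j_t)\le Ch^{3/2}m\epsilon.$$

*Proof.* Let $(u_t)$ be the sequence in (A). With sums over $J$, define
$$G_j=\sum_tg_t(p^j_t),\quad A_j=\sum_tw^j_t(u_t,p^j_t),\quad U_j=\sum_tw^j_t(p^j_t,p^j_t),\quad \delta_j=\frac{h\epsilon}{\sqrt{f_j}}=h\sqrt{\frac{\iota\kappa}{n_j}}.$$
The choice of $j^*$ gives $\epsilon^2\le f_0<5\epsilon^2$. Hence there are at most $h$ levels, $n_j\ge\iota\kappa$, and $\delta_0\ge1/2$. Also $\delta_{j+1}=\delta_j/2\ge h\epsilon$.

**Step 1: The estimates are accurate at every level.** Draw in advance the assignment of rounds to components and levels. Give each level independent seeds for its pairs, and separate independent seeds for its signs and samples.

The widths of level $j$ depend only on its pairs. By (4), $p^j_t$ depends only on these widths and on the record of level $j-1$. By induction on the level and the round, all pairs of level $j$ are functions of the assignment, the pair seeds of levels up to $j$, and the sign and sample seeds of levels below $j$.

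Conditionally on these variables, level $j$ runs comparisons that are fixed in advance. Lemma 3.1(ii) applies, so we may assume that (3) holds at every level.

**Step 2: The width of the played pairs.** Level $j$ receives at most $2n_j$ rounds, except with probability $e^{-\iota/3}$. Suppose that $X_t$ is adapted, satisfies $|X_t|\le21$, and vanishes outside the rounds of level $j$. Its conditional second moments sum to at most $21^2n_j$. Since $n_j\ge\iota$, Freedman's inequality gives
$$\Big|\sum_t(X_t-\mathbb E_{t-1}X_t)\Big|\le C\sqrt{n_j\iota}\tag{S.3}$$
except with probability $2e^{-\iota}$.

Take $X_t=w^j_t(a_t,b_t)$ on the rounds of level $j$. Then $\sum_t\mathbb E_{t-1}X_t=f_jU_j$, and Lemma 3.1(i) yields
$$U_j\le C\sqrt{h\iota Kn_j}/f_j\le Cm\delta_j.\tag{S.4}$$

**Step 3: A recursion between levels.** Fix $j<j^*$, and take $X_t=\widehat\ell_t(p^{j+1}_t)-\widehat\ell_t(u_t)$ on the rounds of level $j$. Fixed Share gives $\sum_tX_t\le C\sqrt{\iota\kappa n_j}$. Let $\bar\ell_t$ be the mean of (4), given the past and given that round $t$ goes to level $j$. By (S.3),
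$$\sum_t\{\bar\ell_t(p^{j+1}_t)-\bar\ell_t(u_t)\}\le C\sqrt{\iota\kappa n_j}/f_j\le Cm\delta_j.\tag{S.5}$$
In such a round $\theta_t\sim p^j_t$. Assumption 2.1 and (3) therefore imply, for every $\theta$,
$$-5h\epsilon\le\bar\ell_t(\theta)+16w^{j+1}_t(\theta,p^{j+1}_t)-\mathrm{PR}_t(\theta)\le4w^j_t(\theta,p^j_t)+5h\epsilon .$$
Average the left inequality over $p^{j+1}_t$, and use the right inequality at $u_t$. Since $\sum_tg_t(u_t)\le m\epsilon$, the left side of (S.5) is at least
$$G_{j+1}+16A_{j+1}-16U_{j+1}-4A_j-(10h+1)m\epsilon .$$
Together with (S.4), this gives an absolute constant $C_1$ such that
$$G_{j+1}+16A_{j+1}\le4A_j+C_1m\delta_{j+1}.\tag{S.6}$$

**Step 4: Solving the recursion.** Put $C_2=2\vee(C_1/8)$. We have $G_0,A_0\le m\le C_2m\delta_0$. If $A_j\le C_2m\delta_j$, the right side of (S.6) is at most $16C_2m\delta_{j+1}$. Both terms on its left are nonnegative. By induction, $A_j\le C_2m\delta_j$ and $G_j\le16C_2m\delta_j$ for all $j$. Consequently,
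$$\sum_j\pi_jG_j\le16C_2\,mh\epsilon f^{-1/2}\sum_j\sqrt{\pi_j}\le Ch^{3/2}m\epsilon .$$
The total failure probability is at most $h\{2k|\Theta|^2Te^{-\iota}+e^{-\iota/3}+4e^{-\iota}\}\le(2T)^{-6}$. ∎

### S.2.3 The cell bandit under condition (B)

**Lemma S.2.** Under (B), the cell bandit satisfies $\sum_{t\in J}g_t(p_t)\le Chm\epsilon$ with probability at least $1-3e^{-\iota}$.

*Proof.* Let $o_t(\theta)=fp_t(c(\theta))$. By Assumptions 2.1–2.2, the quantity $\mathbb E_{t-1}[I_t(\theta)\ell(z_t,\theta)]/o_t(\theta)$ is within $\epsilon$ of $\mathrm{PR}_t(\theta)$. Exponential weights with nonnegative losses satisfies
$$\sum_t\{\widetilde\ell_t(p_t)-\widetilde\ell_t(u)\}\le\frac\iota\eta+\frac\eta2\sum_t\sum_\theta p_t(\theta)\widetilde\ell_t(\theta)^2.$$
Each of the following three bounds fails with probability at most $e^{-\iota}$.

First, the inequality $y/(1+y)\le\log(1+y)$ gives $e^{\eta\widetilde\ell_t(u)}\le1+\eta I_t(u)\ell(z_t,u)/o_t(u)$. Markov's inequality for the resulting supermartingale yields
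$$\sum_t\widetilde\ell_t(u)\le\sum_t\mathrm{PR}_t(u)+m\epsilon+\iota/\eta.$$

Second, $\widetilde\ell_t(p_t)$ lies in $[0,1/f]$ and has conditional mean at least $\mathrm{PR}_t(p_t)-\epsilon-\eta K/f$. By the Azuma–Hoeffding inequality,
$$\sum_t\widetilde\ell_t(p_t)\ge\sum_t\mathrm{PR}_t(p_t)-m\epsilon-\eta Km/f-\sqrt{m\iota}/f.$$

Third, $X_t=\eta f\sum_\theta p_t(\theta)\widetilde\ell_t(\theta)^2$ lies in $[0,1]$ and has conditional mean at most $\eta K$. Since $e^{X_t}\le1+2X_t$, we obtain $\sum_tX_t\le2\eta Km+\iota$.

Combining these bounds with (B) gives
$$\sum_tg_t(p_t)\le3m\epsilon+4\sqrt{\iota Km/f}+(\sqrt{m\iota}+\iota)/f.$$
This is at most $Chm\epsilon$, because $\iota K\le m\epsilon^2$ and $\epsilon\le1$. ∎

### S.2.4 Proof of Proposition 3.1

Choose $C_0$ so that the bounds in Lemmas S.1 and S.2 are at most $\rho_J/4$. One component then has regret at most $\rho_J/4$ on every prefix of $J$. By the Azuma–Hoeffding inequality, except with probability $4Te^{-\iota}$, both race estimates are accurate to $2h\sqrt{m\iota}\le\rho_J/8$ on every prefix.

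The estimate of the good component exceeds the other by at most $\rho_J/2$, so it is never dropped. As long as the other component has not been dropped, its regret is at most $\rho_J/4+\rho_J/2+\rho_J/4=\rho_J$. The round in which it is dropped adds at most 1. It has weight $1/2$ in $p^J_t$ until then, so
$$G^J(J)\le\rho_J/4+(\rho_J+1)/2\le\rho_J .$$
The failure probabilities sum to less than $(2T)^{-4}$. ∎

## S.3 Proof of Theorem 3.1 and Corollary 3.1

### S.3.1 An auxiliary lemma

**Lemma S.3.** The sequence $\kappa_m$ is nondecreasing, and $\kappa_m\le K(\epsilon)$ whenever $\epsilon<\epsilon_m$.

*Proof.* For $m\le m'$, let $y=\epsilon_{m'}\sqrt{m'/m}$. Then $\iota K(y)\le\iota K(\epsilon_{m'})\le my^2$. Hence $\epsilon_m\le y$, which is the first claim. For $y\in[\epsilon,\epsilon_m)$ we have $my^2<\iota K(y)\le\iota K(\epsilon)$. Letting $y\uparrow\epsilon_m$ gives the second. ∎

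It follows that
$$\rho(m)\le\sqrt{m/m'}\,\rho(m')\qquad\text{for }m\le m'.\tag{S.7}$$
In particular, proper dyadic subintervals of $B$ with distinct lengths have total allowance at most $3\rho_B$.

### S.3.2 The good event

Draw all the slots, and run every $\mathcal L_J$ to the end of $J$ with its own randomness and samples. Independently, draw an audit coin for every dyadic pair $J\subsetneq B$. A learner that is in use has received all its slots since the start of its interval. The actual execution can therefore be read off from these complete runs, and the runs are independent of the audit coins.

By Proposition 3.1 and a union bound, we may assume that $G^J(J)\le\rho_J$ for every quiet dyadic $J$. By the Azuma–Hoeffding inequality, we may also assume that every $\widehat R^J(I)$ is within $h\sqrt{|I|\iota}$ of $\sum_{t\in I}\mathrm{PR}_t(p^J_t)$. Then, for every prefix $I$ of every dyadic $J\subsetneq B$,
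$$\big|Z_J-\{G^B(I)-G^J(I)\}\big|\le\rho_J.\tag{S.8}$$

Call a dyadic $J\subsetneq B$ *heavy* if $G^B(J)>4\rho_J$. Inequality (S.8) has three consequences.

- **(a)** A strike on $J$ implies $G^B(J)>\rho_J$.
- **(b)** A selected interval that is quiet and heavy is never abandoned. It produces a strike if the block lasts to its end.
- **(c)** If an auditor $J$ is in use on the prefix $I$, then $G^J(I)-G^B(I)\le3\rho_J+1\le4\rho_J$.

Now condition on the complete runs. A sum of independent $[0,1]$ variables with total mean at most $h$ reaches $6h$ with probability at most $2^{-6h}$. One with total mean at least $48h$ falls below $24h$ with probability at most $e^{-6h}$. We may therefore assume the following for every dyadic $B$.

- **(E1)** The selected intervals have total allowance at most $6h\rho_B$. Indeed, by (S.7), each scale contributes at most $\rho_B$ in expectation, and each term is at most $\rho_B$.
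- **(E2)** If $B$ is quiet, fewer than $6h$ selected intervals have $G^B(J)>\rho_J$. At each scale, the selection probabilities of such intervals sum to at most $G^B(B)/\rho_B\le1$.
- **(E3)** Let $\tau$ be the first round, if any, by which the completed quiet heavy intervals have total selection probability above $48h$. At least $6h$ of these intervals are selected.

There are fewer than $2T$ dyadic intervals. All the events in this subsection hold except with probability
$$(2T)^{-3}+4T^3e^{-\iota}+6T(2T)^{-6}\le1/(2T).$$

### S.3.3 Bounding the restarts

Suppose that a block $B$ ends early. Its remainder is a union of maximal dyadic intervals of distinct lengths. By line 1 of Algorithm 1, each of these becomes a block in turn. Every block other than $[T]$ arises in this way from a block that ended early.

By (a) and (E2), a block that ends early is not quiet. Different blocks are different dyadic intervals. Hence (S.7) gives
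$$\sum_{\text{blocks }B}\rho_B\le\rho(T)+3\mathcal Q.\tag{S.9}$$

### S.3.4 Regret within a block

Let $e$ be the last round played in $B$, and put $B^\circ=[\min B,e]$. By (b) and (E3), $e\le\tau$ whenever $\tau$ exists. Thus the quiet heavy intervals that end before $e$ have total allowance at most $48h\rho_B$.

Write $[\min B,e-1]$ as a union of proper dyadic subintervals of $B$ with distinct lengths. Repeatedly halve any heavy part. The process stops because singletons are not heavy. Each final part $J$ has regret at most $4\rho_J$, and it is either an initial part or one of the two halves of a heavy interval. Therefore
$$G^B(B^\circ)\le1+12\rho_B+8\sum_{\substack{J\subseteq[\min B,e-1]\\J\text{ heavy}}}\rho_J\le Ch\rho_B+8\sum_{\substack{J\subseteq B^\circ\text{ dyadic}\\J\text{ not quiet}}}\rho_J.\tag{S.10}$$

Let $\bar p_t$ be the law of $\theta_t$ given the past and the audit coins. It is an average over the $h$ slots. Each slot contributes the distribution of its auditor if one is in use, and $p^B_t$ otherwise. By (c) and (E1),
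$$\sum_{t\in B^\circ}g_t(\bar p_t)\le G^B(B^\circ)+\frac1h\sum_{J\text{ selected}}4\rho_J\le G^B(B^\circ)+24\rho_B.$$

The sets $B^\circ$ partition $[T]$. Except with probability $e^{-\iota}$, we also have $R_T\le\sum_tg_t(\bar p_t)+\sqrt{T\iota}$. Summing (S.10) over the blocks and using (S.9), we obtain, with probability at least $1-1/T$,
$$R_T\le Ch\{\rho(T)+\mathcal Q\}.\tag{S.11}$$

### S.3.5 Counting the non-quiet intervals

Fix $\epsilon>0$. Take a sequence $(u_t)$ attaining $N=N(\epsilon)$ and a partition attaining $M=M(\epsilon)$. For each $m$, we bound the sum of $m\epsilon_m$ over the non-quiet dyadic intervals of length $m$.

If $\epsilon_m\le\epsilon$, this sum is at most $T\epsilon$. Otherwise, $m\epsilon_m\le\iota\kappa_m/\epsilon$, and Lemma S.3 gives $\kappa_m\le K(\epsilon)$. By Definition 3.1, a non-quiet $J$ belongs to at least one of three groups.

1. It has $\sum_{t\in J}g_t(u_t)>m\epsilon_m$. These intervals contribute at most $T\epsilon$.
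2. It contains at least $\kappa_m$ switches of $(u_t)$. There are at most $N/\kappa_m$ such intervals, and they contribute at most $\iota N/\epsilon$.
3. It contains both a switch of $(u_t)$ and a boundary of the partition. There are at most $N\wedge M$ such intervals, and they contribute at most $\iota K(\epsilon)(N\wedge M)/\epsilon$.

The same two cases for $\epsilon_T$ show that $T\epsilon_T\le T\epsilon+\iota K(\epsilon)/\epsilon$. Summing over the $h$ lengths,
$$\rho(T)+\mathcal Q\le Ch^{5/2}\Big\{T\epsilon+\frac\iota\epsilon\big[N+K(\epsilon)(N\wedge M)\big]\Big\}.$$
This inequality is deterministic and holds for every $\epsilon$. Together with (S.11), it proves Theorem 3.1. ∎

### S.3.6 Proof of Corollary 3.1

On $\mathcal M$, every $\mathrm{PR}_t$ is 2-Lipschitz. Rounding to the grid thus costs at most $1/T$ per round, and (1) holds on the grid with the budgets $S,L,V,W$ whenever $\epsilon\ge1/T$. On the grid we also have $\iota\le Cdh$ and $K(\epsilon)\le1+(2\lambda/\epsilon)^d$.

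The definition of $r_j$ implies
$$(\lambda/y)^j\{s\wedge(1+v/y)\}\le2Ty^2\qquad\text{for positive }y\ge r_j(s,v).$$
Choose $\epsilon=2\sqrt\iota\,r^*\ge1/T$, and apply this with $y=r^*$. Together with (1), it gives
$$N+K(\epsilon)(N\wedge M)\le2N+(\lambda/r^*)^d(N\wedge M)\le6T(r^*)^2 .$$
The infimum in Theorem 3.1 is therefore at most $5\sqrt\iota\,Tr^*$. The rounding and the failure event each add at most 1 to the expected regret. ∎

## S.4 Proof of Theorem 3.2

Use $K(\cdot)\equiv q$ in (2), so that $\epsilon_m=\sqrt{\iota q/m}$ and $\kappa_m=q$. Replace the cell bandit by a fixed model. Call an interval quiet if it satisfies (A) with the stronger requirement $\operatorname{dist}\le\epsilon_m/\sqrt q=\sqrt{\iota/m}$.

At each level, replace the layers by ridge regression. For that level's comparisons before round $t$, let $x_s=\psi(a_s)-\psi(b_s)$ and $\Lambda_t=I+\sum_sx_sx_s^\top$. For $x=\psi(a)-\psi(b)$, put
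$$\alpha_s=x_s^\top\Lambda_t^{-1}x,\qquad v=(x^\top\Lambda_t^{-1}x)^{1/2}.$$
Let $\widehat\Delta_t(a,b)$ be $\sum_s\alpha_sY_s$, clipped to $[-1,1]^k$, and let $w_t(a,b)=1\wedge3\sqrt\iota\,v$. As before, the widths depend only on the pairs. We verify both parts of Lemma 3.1.

For (i), we have $x_s^\top\Lambda_s^{-1}x_s\le1$, and $y\le2\log(1+y)$ on $[0,1]$. The determinant identity for rank-one updates gives, over $n$ comparisons,
$$\sum_sx_s^\top\Lambda_s^{-1}x_s\le2q\log(1+n)\le2qh.$$
By the Cauchy–Schwarz inequality, the widths sum to at most $8\sqrt{h\iota qn}$.

For (ii), note that $\sum_s\alpha_s^2\le v^2$ and
$$\sum_s\alpha_sY_s-H_tx=\sum_s\alpha_s(Y_s-H_sx_s)+\sum_s\alpha_s(H_s-H_t)x_s-H_t\Lambda_t^{-1}x .$$
Each coordinate of the first term has magnitude at most $\sqrt{8\iota}\,v$, except with probability $2e^{-\iota}$. On a quiet interval, the second term has norm at most $\sqrt{\iota/m}\sum_s|\alpha_s|\le\sqrt\iota\,v$. The third has norm at most $v$. After clipping, the error is at most $2\wedge6\sqrt\iota\,v=2w_t(a,b)$, so (3) holds.

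The proofs of Lemma S.1, Proposition 3.1 and (S.11) now apply unchanged. In Section S.3.5, take a partition attaining $M(\epsilon/\sqrt q)$, and let the third group consist of all intervals that contain one of its boundaries. This group contributes at most $\iota qM(\epsilon/\sqrt q)/\epsilon$ per length, which proves the first bound. The second follows from (1) with $\epsilon=\sqrt{\iota(S_T+qL_T)/T}$. ∎
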